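# The rational logit dynamic in potential games: convergence, universality, and the long run under vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational logit dynamic uses the $\kappa$-exponential function, $0\le\kappa\le1$, in place of the exponential one. We determine when it must settle down in potential games with pairwise interactions on the unit interval. Call a dynamic universal in a class of games if every smooth flow on a closed manifold appears on a locally attracting invariant manifold of some game in the class, up to an arbitrarily small error and a constant change of speed. At every positive noise intensity, the rational logit dynamic is universal in partnership games with positive utilities exactly when $0<\kappa<1$. It is universal in partnership games with a concave potential exactly when $0<\kappa\le1$. For the remaining values of $\kappa$, every solution converges. We also characterize all smooth, positive logit functions with positive derivative that are universal in each of three classes of potential games. Finally, persistent motion in a fixed positive partnership game disappears with the noise, whereas for $0<\kappa<1$ a fixed concave potential game can remain chaotic down to zero noise.

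## 1 Introduction

### 1.1 Research Background

Evolutionary game dynamics explain how a population of boundedly rational agents may arrive at an equilibrium. Their first test is the class of potential games, in which all incentives derive from one function. The classical logit dynamic passes this test: it increases the sum of the potential and an entropy, and approaches the set of equilibria [1,2]. Other perturbed best response dynamics behave similarly [3].

We study the generalized logit dynamic for a probability measure $\mu$ on $\Omega=[0,1]$:

$$\frac{d\mu}{dt}=\sigma[\mu]-\mu,\qquad \sigma[\mu](x)=\frac{\phi(U(x;\mu))}{\int_\Omega\phi(U(y;\mu))\,dy}.\tag{1}$$

Here $U$ is a utility, $\phi$ is a logit function, and densities are identified with measures. Yoshioka, Tsujimura and Yoshioka [4] introduced the rational logit dynamic, in which

$$\phi(u)=e_\kappa(u/\eta),\qquad e_\kappa(z)=\left(\kappa z+\sqrt{\kappa^2z^2+1}\right)^{1/\kappa},\qquad e_0=\exp,\tag{2}$$

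with noise intensity $\eta>0$. They proved well-posedness. For positive utilities and $\kappa>0$, they also proved convergence on bounded time intervals, as $\eta\to0$, to (1) with $\phi(u)=u^{1/\kappa}$. They then fitted a stationary state to fishing data. The $q$-exponential version of (1) was studied in [5,6]. It was expected in [4] to behave similarly for $q=1-\kappa$, because the two functions grow at the same rate.

These works leave open whether a stationary state is ever approached. The Lyapunov functions of [1–3] do not apply, because a non-exponential rule (1) reacts when one constant is added to all utilities.

### 1.2 Objectives and Contributions

Our objective is to settle this question for potential games with pairwise interactions. The central case is that of positive partnership games, where $U(x;\mu)=\int f(x,y)\mu(dy)$ with $f$ symmetric and positive. For a smooth $\phi>0$ on $(0,\infty)$ with $\phi'>0$, we prove the following.

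- If $\phi$ is a $q$-exponential, up to an affine change of its argument, every solution converges.
- If $u\phi'(u)\le\phi(u)$ everywhere, every solution converges.
- In every other case the dynamic is universal. In particular, some polynomial game has a strange attractor.

Thus the $\kappa$- and $q$-exponentials fall on opposite sides when $0<\kappa<1$. We give corresponding classifications for all partnership games and for concave potential games. If utilities may change sign, the rational logit dynamic with $\kappa>0$ is universal even in concave partnership games. Universality is a local statement: the game depends on the prescribed flow, and the flow is observed from an open set of initial conditions.

Arbitrary dynamics were known for replicator equations in general matrix games [7], and chaos in congestion games was known for large discrete time steps [8]. Here time is continuous and the game has a potential.

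Our approach follows the realization of vector fields by Fiedler and Poláčik [9] and Vakulenko [10]. In [9], a single nonlocal term likewise destroys a gradient structure. We also use derivative embeddings [11], Gramian feedback [12], and rapidly decreasing weights to imitate one-way connections in a symmetric network [13]. The convergence proofs adapt Simon's gradient inequality [14] and concave Perron–Frobenius theory [15].

**Section 2** states the classification, and **Section 3** applies it to the rational logit dynamic. **Section 4** concludes. The proofs are in the **Appendix**.

## 2 Formulation and Analysis

### 2.1 Logit Functions and Potential Games

Let $\mathfrak M$ be the set of probability measures on $\Omega$, with the variational norm $\|\cdot\|$. A *potential game* is a utility

$$U(x;\mu)=g(x)+\int_\Omega f(x,y)\mu(dy)\tag{3}$$

with $g,f$ continuous and $f(x,y)=f(y,x)$. It is *concave* if its potential $\int g\,d\mu+\frac12\iint f\,d\mu\,d\mu$ is concave on $\mathfrak M$. It is a *partnership game* if $g=0$. A partnership game is *positive* if $f>0$, which is the positivity assumption of [4].

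A *logit function* is a $C^\infty$ function $\phi:I\to(0,\infty)$ on an open interval, with $\phi'>0$. We set

$$\psi=\phi/\phi'.\tag{4}$$

For the classical logit, $\psi$ is the constant $\eta$. The function $\psi$ is affine, $\psi(u)=\psi_0+\lambda u$, exactly when $\phi$ is a multiple of $\exp(u/\psi_0)$ or of $(\psi_0+\lambda u)^{1/\lambda}$. These are the $q$-exponentials, with $q=1-\lambda$.

Equation (1) is locally well posed wherever all utilities lie in $I$. A solution on $[0,\infty)$ is *confined* if its utilities stay in a compact subset of $I$. Every solution is confined if $I=\mathbb R$, or if $I=(0,\infty)$ and the game is positive. An *equilibrium* is a solution of $\sigma[\mu]=\mu$.

### 2.2 Convergence

***Proposition 1***

*(a) If $\psi$ is affine, every confined solution in every partnership game converges in norm to an equilibrium. If $\psi$ is constant, this holds in every potential game.*

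*(b) Let $I=(0,\infty)$ and $\psi(u)\ge u$ for all $u$. Let $g=0$, and let $f>0$ be continuous but not necessarily symmetric. Then there is a unique equilibrium, and every solution converges to it in norm.*

### 2.3 Universality

If $f$ and $g$ are polynomials, then $U$ is an affine function of finitely many moments $m=\int V\,d\mu$, where $V$ is a vector of polynomials. Write $\sigma[\mu]=\sigma_m$. The moments obey the closed equation

$$\dot m=\int_\Omega V\sigma_m\,dx-m.\tag{5}$$

Fix an integer $r\ge1$. A compact invariant $C^r$ submanifold $\Sigma$ of a flow $\Phi_t$ is *$r$-normally attracting* if there are $C>0$ and $\gamma>r\gamma_0\ge0$ with two properties. First, $\|D\Phi_t|_{T\Sigma}\|\le Ce^{\gamma_0|t|}$ for all $t$. Second, the induced map on the quotient by $T\Sigma$ has norm at most $Ce^{-\gamma t}$ for $t\ge0$.

Let $M$ be a closed smooth manifold, and let $\mathcal U$ be a nonempty open set of $C^r$ vector fields on $M$. A vector field $Y$ *realizes* $\mathcal U$ if it has an $r$-normally attracting manifold $\Sigma$ such that

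$$c_0\,(D\pi\,Y)\circ(\pi|_\Sigma)^{-1}\in\mathcal U.\tag{6}$$

Here $c_0>0$ is a constant, and $\pi$ is a smooth map from a neighborhood of $\Sigma$ to $M$ that restricts to a diffeomorphism of $\Sigma$ onto $M$. A polynomial game realizes $\mathcal U$ if one of its moment equations (5) does. We call $\phi$ *universal* in a class of games if, for all $r$, $M$ and $\mathcal U$, some polynomial game in the class realizes $\mathcal U$.

The realized flow occurs in (1) itself. For $m\in\Sigma$, put

$$\Gamma(m)=\int_0^\infty e^{-t}\sigma_{\Phi_{-t}m}\,dt.\tag{7}$$

Variation of constants in (5) shows that $\Gamma(m)$ has moments $m$. Hence $\Gamma$ is a topological embedding of $\Sigma$ in $\mathfrak M$, and $t\mapsto\Gamma(\Phi_tm)$ is a confined solution. Every orbit of (5) starting near $\Sigma$ is asymptotic to an orbit in $\Sigma$; see (T1) in the Appendix. By variation of constants in (1), every solution starting near $\Gamma(\Sigma)$ is then asymptotic in norm to a solution in $\Gamma(\Sigma)$.

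Universality therefore yields every structurally stable flow. Examples include hyperbolic strange attractors and any finite number of coexisting stable cycles. The following classification is our main result.

***Proposition 2***

*Let $\phi$ be a logit function.*

*(a) Let $I=(0,\infty)$. Then $\phi$ is universal in positive partnership games if and only if $\psi$ is not affine and $\psi(u)<u$ for some $u$.*

*(b) It is universal in partnership games if and only if $\psi$ is not affine.*

*(c) It is universal in concave potential games if and only if $\phi$ is neither exponential nor affine.*

In (a) and (b), Proposition 1 covers all the remaining logit functions. So there is no intermediate case between convergence in every game and universality.

## 3 Application

For the rational logit function (2), differentiation gives

$$\psi(u)=\sqrt{\eta^2+\kappa^2u^2}.\tag{8}$$

For $\eta>0$, this is affine only if $\kappa=0$. It satisfies $\psi(u)\ge u$ for all $u>0$ exactly when $\kappa=1$. This proves part (a) of the next proposition. Part (b) also uses both tails of $e_\kappa$.

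***Proposition 3***

*Fix $\eta>0$ and $\kappa\in[0,1]$.*

*(a) In positive partnership games, the rational logit dynamic is universal if $0<\kappa<1$, and every solution converges if $\kappa\in\{0,1\}$.*

*(b) In concave partnership games, it is universal if $0<\kappa\le1$, and every solution converges if $\kappa=0$.*

The game in Proposition 3 depends on $\eta$. We next fix the game and let the noise vanish. By $\eta=0$ we mean $\phi(u)=u^{1/\kappa}$ on $(0,\infty)$.

***Proposition 4***

*(a) Fix $\kappa\in(0,1]$ and a positive partnership game. Let $\mathcal E$ be its set of equilibria for $\eta=0$. There is $C>0$ such that, for all small $\eta>0$, every solution satisfies $\limsup_{t\to\infty}\|d\mu_t/dt\|\le C\eta$. Moreover,*

$$\lim_{\eta\to+0}\ \sup_{\mu_0\in\mathfrak M}\ \limsup_{t\to\infty}\ \operatorname{dist}(\mu_t,\mathcal E)=0.\tag{9}$$

*(b) Fix $\kappa\in(0,1)$, $\eta_0>0$ and $\mathcal U$. There is a single polynomial concave potential game that realizes $\mathcal U$ for every $\eta\in[0,\eta_0]$. Its utilities are positive near the invariant manifolds.*

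Part (a) is a long-run counterpart of the vanishing-noise limit in [4]. **Table 1** collects the results.

**Table 1.** Long-run behavior of the rational logit dynamic. C: every confined solution converges. U: universal.

| Class of games | $\kappa=0$, $\eta>0$ | $0<\kappa<1$, $\eta>0$ | $\kappa=1$, $\eta>0$ | $0<\kappa<1$, $\eta=0$ | $\kappa=1$, $\eta=0$ |
|---|---|---|---|---|---|
| Positive partnership | C | U | C | C | C |
| Concave partnership | C | U | U | C | C |
| Concave potential | C | U | U | U | not U |

Realization also survives spatial discretization. The $N$-cell scheme of [4] replaces the integrals in (5) by midpoint sums, which converge in $C^r$ near $\Sigma$. By (T1), the resulting $N$-action game realizes $\mathcal U$ for all large $N$.

## 4 Conclusion

We classified the logit functions that guarantee convergence in partnership games, and showed that all others are universal. For the rational logit dynamic with $\kappa>0$, even a concave potential does not ensure that a stationary state is approached. At a fixed noise intensity, the answer depends on the whole logit function and not only on its growth rate.

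Our results concern classes of games, and do not decide the particular fishing game of [4]. Without its award term, the game fitted there is a concave potential game with kernel proportional to $|x-y|$. The possible dynamics for this fixed kernel remain open, as does the size of the basins of the attractors constructed here.

## Appendix

Constants $c_1,C>0$ may change from line to line. The vectors $\mathbf e_j$ form the standard basis.

### Proof of Proposition 1

For a confined solution, define the probability density

$$\rho_t=e^{-t}+\int_0^te^{t'-t}\sigma[\mu_{t'}]\,dt'.\tag{10}$$

Then $\|\mu_t-\rho_t\|\le2e^{-t}$. The functions $\sigma[\mu_t]$, and hence the $\rho_t$, are equicontinuous, uniformly bounded, and bounded away from zero. So for large $t$, $\rho_t$ lies in a compact set $\mathcal K\subset C(\Omega)$ of positive densities with utilities in $I$. Moreover,

$$\dot\rho_t=\sigma[\rho_t]-\rho_t+O(e^{-t})\quad\text{in }C(\Omega).$$

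**(a)** If $\psi$ is constant, replacing $(g,f)$ by $(0,f(x,y)+g(x)+g(y))$ does not change $\sigma$. So assume $g=0$ and $\psi(u)=\psi_0+\lambda u$.

*Step 1: a Lyapunov function.* Let $K$ be the integral operator with kernel $\psi_0+\lambda f$. For $\lambda\ne0,-1$, set

$$\mathcal L(\rho)=\frac{1}{2\lambda}\log\langle\rho,K\rho\rangle-\frac{1}{\lambda(1+\lambda)}\log\int\rho^{1+\lambda}.\tag{11}$$

For $\lambda=-1$, set $\mathcal L=-\frac12\log\langle\rho,K\rho\rangle+\int\log\rho$. For $\lambda=0$, evaluate $\frac1{2\psi_0}\iint f\rho\rho-\int\rho\log\rho$ at $\rho/\int\rho$. In each case $\mathcal L$ is analytic near $\mathcal K$ in $C(\Omega)$.

For $\rho\in\mathcal K$, put $R=\sigma[\rho]/\rho$. Let $l(R)=(R^\lambda-1)/\lambda$, with $l=\log$ if $\lambda=0$. Let $\mathbb E$ denote expectation under the density proportional to $\rho^{1+\lambda}$. Since $K\rho$ is proportional to $(\rho R)^\lambda$, the $L^2$ gradient is

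$$\nabla\mathcal L=\frac{\rho^\lambda}{\int\rho^{1+\lambda}}\;\frac{l(R)-\mathbb E\,l(R)}{\mathbb ER^\lambda}.$$

Direct differentiation gives the same formula for $\lambda=0$. Therefore

$$\langle\nabla\mathcal L,\sigma[\rho]-\rho\rangle=\operatorname{Cov}(R,l(R))/\mathbb ER^\lambda.$$

Put $\Delta=\|\sigma[\rho]-\rho\|_2$. Since $\int\rho R=1$, we have $\int\rho(R-1)^2=\min_s\int\rho(R-s)^2$. Hence $\Delta^2$ is comparable to $\operatorname{Var}R$. Also, $l'$ is bounded above and away from zero on the range of $R$. Thus, on $\mathcal K$,

$$\langle\nabla\mathcal L,\sigma[\rho]-\rho\rangle\ge c_1\Delta^2,\qquad\|\nabla\mathcal L\|_2\le C\Delta.\tag{12}$$

*Step 2: a gradient inequality.* Each equilibrium $\rho_*\in\mathcal K$ has a neighborhood in $C(\Omega)$ and an exponent $\vartheta\in(0,1/2]$ for which

$$|\mathcal L(\rho)-\mathcal L(\rho_*)|^{1-\vartheta}\le C\|\nabla\mathcal L(\rho)\|_2.\tag{13}$$

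We follow the reduction in [14]. The derivative of $\nabla\mathcal L$ is multiplication by a negative continuous function plus an integral operator with continuous kernel. Both depend continuously on $\rho$ in the uniform norm. So the derivative at $\rho_*$ is self-adjoint on $L^2$, and is Fredholm of index zero on both $L^2$ and $C(\Omega)$, with the same kernel. Let $\Pi$ be the orthogonal projection onto that kernel.

The map $\rho\mapsto\nabla\mathcal L(\rho)+\Pi(\rho-\rho_*)$ has an analytic local inverse $\Xi$ in $C(\Omega)$. The derivatives of $\Xi$ and $\nabla\mathcal L\circ\Xi$ are uniformly bounded as operators on $L^2$.

Put $y=\Pi(\rho-\rho_*)$. The path $s\mapsto\Xi(y+s\nabla\mathcal L(\rho))$, $0\le s\le1$, ends at $\rho$. Its $L^2$ speed, and the $L^2$ norm of $\nabla\mathcal L$ along it, are at most $C\|\nabla\mathcal L(\rho)\|_2$. So the analytic function $F=\mathcal L\circ\Xi$ on the finite-dimensional range of $\Pi$ satisfies

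$$|\mathcal L(\rho)-F(y)|\le C\|\nabla\mathcal L(\rho)\|_2^2,\qquad|\nabla F(y)|\le C\|\nabla\mathcal L(\rho)\|_2.$$

The classical Łojasiewicz inequality $|F(y)-F(0)|^{1-\vartheta}\le C|\nabla F(y)|$ now gives (13).

*Step 3: convergence.* By (12), $\frac d{dt}\mathcal L(\rho_t)\ge c_1\Delta^2-Ce^{-2t}$. Hence $\mathcal L(\rho_t)$ has a limit $\mathcal L_\infty$, and $\int^\infty\Delta^2dt<\infty$. As $\Delta$ is Lipschitz in $t$, it tends to zero. The limit points of $\rho_t$ therefore form a compact set of equilibria at the level $\mathcal L_\infty$. Cover this set by finitely many neighborhoods from Step 2, and take the smallest exponent.

For large $t$, the positive function $H=\mathcal L_\infty-\mathcal L(\rho_t)+Ce^{-2t}$ then satisfies

$$-\dot H\ge c_1(\Delta+e^{-t})^2,\qquad H^{1-\vartheta}\le C(\Delta+e^{-t}).$$

Thus $-\frac d{dt}H^\vartheta\ge c_1\|\dot\rho_t\|_2$. The curve $\rho_t$ has finite length in $L^2$, so it converges.

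**(b)** Schauder's theorem gives an equilibrium density $\rho_*$. For a positive continuous probability density $\rho$, let $A\le1\le B$ be the minimum and maximum of $\rho/\rho_*$. Put $d(\rho)=B/A-1$. The sublevel sets of $d$ are convex.

Let $\epsilon=\min f/\max f$. The ratio $U(x;\rho)/U(x;\rho_*)$ is the mean of $\rho/\rho_*$ under a probability density that is at least $\epsilon\rho_*$. So it lies in
$$[\epsilon+(1-\epsilon)A,\ \epsilon+(1-\epsilon)B],$$
an interval containing 1. The hypothesis says that $\phi(u)/u$ is nonincreasing. Hence $\phi(su)/\phi(u)$ lies between $1$ and $s$, and so $d(\sigma[\rho])\le(1-\epsilon)d(\rho)$.

By (10), $\rho_t$ is an average of the densities $\sigma[\rho_{t'}]$ with $t'\ge t/2$, up to an error that tends to zero uniformly. Therefore $\limsup d(\rho_t)\le(1-\epsilon)\limsup d(\rho_t)$, and $\rho_t\to\rho_*$. This also proves uniqueness. □

### Preparations for the universality proofs

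We use two classical theorems.

**(T1)** [16, Theorem 4.1]. Suppose a $C^r$ field has a compact $r$-normally attracting manifold. Then every sufficiently $C^r$-close field has such a manifold, $C^r$-close to the first. Every orbit starting near the manifold is asymptotic to an orbit in it.

**(T2)** [17, Theorem 9.1]. Consider $\dot y=\delta^jY(y,z,\delta)$, $\dot z=Z(y,z,\delta)$, with $Y,Z$ smooth and $j\ge1$ an integer. Suppose $Z(y,z_0(y),0)=0$ for a smooth $z_0$, and all eigenvalues of $D_zZ$ there have negative real part. Over any compact set of $y$, and for small $\delta>0$, there is a locally invariant graph $z=z_\delta(y)$. It converges to $z_0$ in $C^r$, and its normal contraction rate is bounded away from zero.

Fix $r$, $M$ and $\mathcal U$. Realization is preserved by linear changes of coordinates and constant changes of speed. By (T1), it is preserved by small $C^r$ perturbations.

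In the setting of (T2), if $Y(y,z_0(y),0)$ realizes $\mathcal U$, so does the full system for small $\delta$. Indeed, (T1) applies inside the graph, and the additional normal directions contract faster than all rates inside it. Throughout, each small parameter is fixed before the next is chosen.

***Lemma 1***

*There are $n$, numbers $\lambda_j\ge1$, and polynomials $Q_j(z_1,\dots,z_{j-1})$ of degree at most two, with $Q_1=0$, such that the following system realizes $\mathcal U$:*

$$\dot z=\big(-\lambda_jz_j+Q_j(z)\big)_{j=1}^n+z_n\mathbf e_1.\tag{14}$$

*Proof. Step 1: embedding.* By transversality, $\mathcal U$ contains a smooth field $X$ with finitely many zeros, at each of which $DX$ has simple eigenvalues. Let $k=2\dim M+1$. Embed $M$ in a Euclidean space. Let $\mathcal P$ be the space of polynomials of bounded degree, the bound being large enough to prescribe $k$-jets at any two points. We claim that
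$$\iota_y=(y,Xy,\dots,X^{k-1}y)$$
is an embedding for almost every $y\in\mathcal P$.

Suppose $X(p)\neq0$, $p'\ne p$, and $\xi\in T_pM$ is a unit vector. Flow-box coordinates show that $y\mapsto\iota_y(p)-\iota_y(p')$ and $y\mapsto D\iota_y(p)\xi$ are onto $\mathbb R^k$. Their zero sets, in the variables $(y,p,p')$ and $(y,p,\xi)$, thus have dimension less than $\dim\mathcal P$. They project to null sets of $\mathcal P$.

Almost every $y$ also separates the zeros of $X$. At a zero, $d(X^jy)=dy\,(DX)^j$. These covectors span for almost every $y$, since the eigenvalues are simple. This proves the claim.

Use the linearly equivalent coordinates $z_j=(X+1)^{k-j}y$, and let $\Sigma$ be the image of $M$. On $\Sigma$, the field $X$ becomes

$$\dot z_1=-z_1+N(z),\qquad\dot z_j=-z_j+z_{j-1}\quad(2\le j\le k),\tag{15}$$

where $N=N_0$ is any smooth extension of $(X+1)^ky$.

*Step 2: attraction.* For $p\in\Sigma$, let $\Psi_t(p)$ be the linearized flow on the quotient spaces $\mathbb R^k/T\Sigma$. Put

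$$b_p(t)=\Psi_t(p)^{-1}[\mathbf e_1],\qquad G(p)=\int_0^1e^{-2\gamma t}b_p(t)b_p(t)^{\mathsf T}dt.$$

The linearization of (15), with an input along $\mathbf e_1$, is controllable on $[0,1]$, because the input can absorb the term $dN_0$. Its quotient is therefore controllable, and $G(p)$ is positive definite.

Using a tubular neighborhood, choose a smooth $N_1$ vanishing on $\Sigma$ with $dN_1(p)\zeta=-b_p(0)^{\mathsf T}G(p)^{-1}[\zeta]$. Take $N=N_0+N_1$. Along an orbit, identify the quotient spaces by $\Psi_t(p)$ and write $b=b_p(t)$. Then normal variations $\zeta$ and the form $G$ satisfy

$$\dot\zeta=-bb^{\mathsf T}G^{-1}\zeta,\qquad\dot G=2\gamma G-bb^{\mathsf T}+e^{-2\gamma}b_p(t+1)b_p(t+1)^{\mathsf T}.$$

Hence $\frac d{dt}(\zeta^{\mathsf T}G^{-1}\zeta)\le-2\gamma\,\zeta^{\mathsf T}G^{-1}\zeta$. The flow on $\Sigma$ does not depend on $\gamma$. So (15) realizes $\mathcal U$ for large $\gamma$, with $\pi$ given by the tubular projection.

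*Step 3: quadratic terms.* By (T1), we may replace $N$ by a polynomial. Compute it through successive assignments $z_j=\tilde Q_j(z_1,\dots,z_{j-1})$, $k<j\le n$, of degree at most two, ending with $z_n=N$. Replace each assignment by $\delta\dot z_j=\tilde Q_j-z_j$, and replace $N$ in (15) by $z_n$. The fast Jacobian is triangular with diagonal entries $-1$. So (T2) gives (14). □

Next consider finitely many types $i$, with weights $\nu_i>0$, numbers $a_i,c_i$, and vectors $v_i$. For a sign $\varsigma=\pm1$, define

$$\frac d{dt}(s,w)=\frac{\sum_i\nu_i\,\phi(a_i+s+\varsigma v_i\cdot w)\,(c_i,v_i)}{\sum_i\nu_i\,\phi(a_i+s+\varsigma v_i\cdot w)}-(s,w).\tag{16}$$

The variable $s$ shifts all utilities equally. It will carry the feedback term $z_n\mathbf e_1$ of (14).

***Lemma 2***

*If (16) realizes $\mathcal U$, then so does a polynomial potential game. This game is concave if $\varsigma=-1$. It is a partnership game if $a_i-c_i$ does not depend on $i$. It is positive if, in addition, $a_i+c_j+\varsigma v_i\cdot v_j>0$ for all $i,j$.*

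*Proof.* Divide $\Omega$ into intervals with lengths proportional to $\nu_i$. Consider the step function with values $(a_i,c_i,v_i)$, and let $(a,c,v)$ be its Bernstein polynomial of large degree. These polynomials take values in the convex hull of the original values, and converge almost everywhere. Set

$$g=a-c,\qquad f(x,y)=c(x)+c(y)+\varsigma v(x)\cdot v(y).$$

Then $U=a+s+\varsigma v\cdot w$, where $(s,w)=\int(c,v)\,d\mu$. Near $\Sigma$, these utilities stay in a compact subset of $I$. By dominated convergence, the moment equation tends to (16) in $C^r$ there, and (T1) applies.

On $\mathfrak M$, the potential is $\int a\,d\mu+\varsigma|w|^2/2$, which gives the assertion on concavity. A constant $g$ can be absorbed into $f$. The resulting kernel takes values in the convex hull of the numbers $a_i+c_j+\varsigma v_i\cdot v_j$. □

### Proof of Proposition 2(a) and (b)

Realizing a set of nowhere vanishing fields on the circle produces a nonconstant periodic confined solution. So necessity follows from Proposition 1. We prove sufficiency.

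*Step 1: the target system.* With the data of (14), put

$$W=\sum_j\varepsilon^{2j}\big(z_jQ_j-\lambda_jz_j^2/2\big).$$

Then $\varepsilon^{-2j}\partial W/\partial z_j=-\lambda_jz_j+Q_j+O(\varepsilon^2)$. Fix a small $\varepsilon$ and set $w_j=\varepsilon^jz_j$. By (T1), $\mathcal U$ is realized by $\dot w=\nabla_wW+p\,w_n$, where $p=\varepsilon^{1-n}\mathbf e_1$. Write this system as

$$\dot w=b+Sw+\nabla T(w)+p\,w_n,\tag{17}$$

with $S$ symmetric and $T$ a cubic form.

*Step 2: utility levels.* Since $\psi$ is not affine, neither is $\phi$. Choose $u_0$ with $\phi''(u_0)\ne0$.

In case (a), we can also require $\psi(u_0)<u_0$. Otherwise $u\phi'-\phi$, whose derivative is $u\phi''$, would be locally constant on the nonempty open set where it is positive. That set would then be all of $I$, and $\phi$ would be affine.

Choose $u_1,u_2$ such that the vectors $(1,u_j,\psi(u_j))$, $j=0,1,2$, are linearly independent. Take a probability space consisting of an event $\mathsf A$ of probability $1-\epsilon$ and three further outcomes of probability $\epsilon/3$ each. Let $a=u_0$ on $\mathsf A$, and let $a=u_0,u_1,u_2$ on the further outcomes. Put

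$$h=1/\psi(a),\qquad c=a-\mathbb Ea,\qquad c'=\sqrt{1+|u_0|}\,(\mathbf 1_{\mathsf A^c}-\epsilon).$$

The functions $1,h,hc,hc'$ are linearly independent. To see this, multiply by $\psi(a)$, compare $\mathsf A$ with the further outcome at $u_0$, and then use the choice of $u_1,u_2$. So there are $\alpha,\beta$, constant on $\mathsf A$, with

$$\mathbb E\alpha=\mathbb E\beta=\mathbb E[hc\alpha]=\mathbb E[h\beta]=0,\qquad\mathbb E[h\alpha]=\mathbb E[hc\beta]=1,\tag{18}$$

and also $\mathbb E[hc'\alpha]=\mathbb E[hc'\beta]=0$.

The matrix

$$B=-\mathrm{Id}+\begin{pmatrix}\mathbb E[hc]&\mathbb E[hcc']\\ \mathbb E[hc']&\mathbb E[hc'^2]\end{pmatrix}$$

equals $-\mathrm{Id}+O(\epsilon)$. Take $\epsilon$ so small that its eigenvalues have negative real part and $k_0=-(B^{-1})_{11}>0$.

For outcomes $i,j$, put $f^0_{ij}=a_i+c_j+c'_ic'_j$. In case (a), its limit as $\epsilon\to0$ is:

- $u_0$, if both outcomes lie in $\mathsf A$;
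- the value of $a$ at the outcome outside $\mathsf A$, if exactly one lies in $\mathsf A$;
- $a_i+a_j+1$, if neither does.

In that case we may therefore also require

$$f^0>0,\qquad f^0>\psi(u_0)/(1-\epsilon)\ \text{ on }\mathsf A\times\mathsf A.\tag{19}$$

*Step 3: the cubic term.* Subdivide $\mathsf A$ into finitely many outcomes, and choose a random vector $\chi$, zero outside $\mathsf A$, with

$$\mathbb E\chi=0,\qquad\mathbb E[\chi\chi^{\mathsf T}]=\psi(u_0)\mathrm{Id},\qquad\frac{\phi''(u_0)}{6\phi(u_0)}\mathbb E(\chi\cdot w)^3=T(w).$$

To construct $\chi$, write the required conditional third moment on $\mathsf A$ as $\sum_l(\xi_l\cdot w)^3$. Multiply the $\xi_l$ by independent centered two-valued variables with third moment one and very small variance, and sum. Then add an independent symmetric finitely valued vector that supplies the missing covariance.

Take an orthonormal basis of the functions supported on $\mathsf A$ that are orthogonal to $\mathbf 1_{\mathsf A}$ and to the components of $\chi$. Let $v'$ be the vector of these basis functions multiplied by $\sqrt{(1-\tau)\psi(u_0)}$, where $0<\tau<1$. For $i,j\in\mathsf A$, completeness gives

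$$\frac1{1-\epsilon}+\frac{\chi_i\cdot\chi_j}{\psi(u_0)}+\frac{v'_i\cdot v'_j}{(1-\tau)\psi(u_0)}=\frac{\mathbf 1_{i=j}}{\mathbb P(i)}\ge0.$$

Hence $\chi_i\cdot\chi_j+v_i'\cdot v_j'\ge\tau\chi_i\cdot\chi_j-\psi(u_0)/(1-\epsilon)$. In case (a), by (19), we can fix $\tau$ so small that

$$f^0_{ij}+\chi_i\cdot\chi_j+v'_i\cdot v'_j>0\quad\text{for all }i,j.\tag{20}$$

*Step 4: the game.* Put $v^0=k_0^{-1}\alpha p+\beta\mathbf e_n$ and $S'=S-\mathbb E[hv^0(v^0)^{\mathsf T}]$. Define

$$v=(\mathrm{Id}+\delta^2S'/2)\chi+\delta v^0+\delta^4b.$$

Use (16) with $\varsigma=1$, weights $\nu_i=\mathbb P(i)/\phi(a_i)$, and the vector $(v,c',v')$ in place of $v$. Write $(w,s',w')$ for the corresponding moments. Scale

$$w=\delta^2\hat w,\qquad(s,s',w')=\delta^3(\hat s,\hat s',\hat w').$$

The utilities are $a+d$, where $d=s+c's'+v\cdot w+v'\cdot w'=\delta^2\chi\cdot\hat w+O(\delta^3)$. Also,

$$\frac{\phi(a+d)}{\phi(a)}=1+hd+\frac{\phi''(a)}{2\phi(a)}d^2+O(\delta^6).$$

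Both $\chi$ and $v'$ are orthogonal to every function that is constant on $\mathsf A$. So the denominator in (16) is $1+O(\delta^3)$, and $\mathbb E[hvv^{\mathsf T}]=\mathrm{Id}+\delta^2S+O(\delta^4)$. With the identities for $\alpha$ and $\beta$, this gives

$$\begin{aligned}
\dot{\hat w}&=\delta^2\big(b+S\hat w+\nabla T(\hat w)+k_0^{-1}p\,\hat s+O(\delta)\big),\\
\tfrac d{dt}(\hat s,\hat s')^{\mathsf T}&=B(\hat s,\hat s')^{\mathsf T}+(\hat w_n,0)^{\mathsf T}+O(\delta),\\
\dot{\hat w}'&=-\tau\hat w'+O(\delta).
\end{aligned}$$

By Taylor's formula, the remainders are smooth in $\delta$ and the scaled variables. At $\delta=0$, the fast variables have a stable equilibrium with $\hat s=k_0\hat w_n$. The reduced system is (17). By (T2), the system realizes $\mathcal U$ for small $\delta$.

Since $a-c$ is constant, Lemma 2 gives a partnership game. In case (a), this game is positive for small $\delta$, by (20) and $v\to\chi$. □

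### Proof of Propositions 2(c) and 3(b)

*Step 1: necessity.* Proposition 1(a) covers exponential $\phi$. If $\phi$ is affine, multiplying (5) by its positive denominator gives a field $Am+b-(\xi\cdot m+d)m$. A zero $m$ corresponds to an eigenvector $(m,1)$ of

$$\begin{pmatrix}A&b\\ \xi^{\mathsf T}&d\end{pmatrix}.$$

The eigenvalues of the Jacobian at $m$ are the other eigenvalues of this matrix minus that of $(m,1)$. So there is at most one hyperbolic sink. Circle fields with two hyperbolic sinks cannot be realized.

*Step 2: the target system.* Now let $\phi$ be neither affine nor exponential, and choose $a_*$ with $\phi''(a_*)\ne0$. First and second difference quotients of $\phi$ at $a_*$ approximate linear forms and their squares in $C^r$ on a ball containing $\Sigma$. By (T1), we may therefore replace each $Q_j$ in (14) by a finite sum

$$\sum_{i\in J_j}k_i\,\phi(a_*+\ell_i\cdot z).$$

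Here the index sets $J_j$ are disjoint, $k_i\ne0$, and $\ell_i$ involves only $z_1,\dots,z_{j-1}$. All arguments are close to $a_*$.

For $i\in J_j$, set $\xi_i=\ell_i-\varepsilon\operatorname{sgn}(k_i)\mathbf e_j$ and $m_i=|k_i|\varepsilon^{2j-1}>0$. Consider the field with $l$-th component

$$-\varepsilon^{-2l}m_i\,\xi_{il}\,\phi(a_*+\xi_i\cdot z).$$

This component is zero for $l>j$ and $O(\varepsilon)$ for $l<j$. For $l=j$ it is $k_i\phi(a_*+\ell_i\cdot z)+O(\varepsilon)$. All estimates hold in $C^r$.

Fix a small $\varepsilon$, set $w_l=\varepsilon^lz_l$ and $\zeta_{il}=-\varepsilon^{-l}\xi_{il}$, and double the speed. Then $\mathcal U$ is realized by

$$\dot w=-\Lambda w+F(w)+p\,w_n,\qquad F(w)=\sum_i2m_i\zeta_i\,\phi(a_*-\zeta_i\cdot w),$$

for some vector $p$ and a diagonal matrix $\Lambda\ge2\,\mathrm{Id}$. By (T2), for a large fixed $\omega$, it is also realized by

$$\dot w=-\Lambda w+F(w)+\tau p\,s,\qquad\dot s=\omega(w_n/\tau-s).\tag{21}$$

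Here $\tau>0$ is arbitrary, since it only rescales $s$.

*Step 3: utility levels.* Put $\theta=1-\omega$. We construct finitely valued variables $a\in I$, $c$, $\alpha$, $\beta$, depending on a large parameter $L$. With $h=1/\psi(a)$, they will satisfy (18) and

$$\mathbb Ec=0,\qquad\mathbb E[hc]=\theta,\qquad\mathbb E[h\alpha^2]=O(1),\qquad\mathbb E[h\beta^2]\to0\quad(L\to\infty).\tag{22}$$

In both cases we find $\alpha_0$ with $\mathbb E\alpha_0=0$ and $\mathbb E[h\alpha_0]=1$, and set $\alpha=\alpha_0-\mathbb E[hc\alpha_0]\beta$.

*For Proposition 2(c)*, let $a$ be uniform on two points at which $\psi$ differs. Let $\varrho$ be an independent fair sign. Take

$$\alpha_0=\frac{h-\mathbb Eh}{\operatorname{Var}h},\qquad c=\theta\alpha_0+L\varrho,\qquad\beta=\frac{\varrho}{L\,\mathbb Eh}.$$

Then $\mathbb E[hc\alpha_0]$ does not depend on $L$, and (18) and (22) hold.

*For Proposition 3(b)*, $\psi$ is the even function (8). Let $a$ take the values $0,1,-1$ with probability $1/5$ each, and $\pm L$ with probabilities $1/5\pm b_L/L$. Put $c=a-\mathbb Ea$. The mean $\mathbb Eh$ does not depend on $b_L$, and

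$$\mathbb E[hc]=2b_L\big(1/\psi(L)-\mathbb Eh\big).$$

The last factor has a negative limit. So a bounded choice of $b_L$ gives $\mathbb E[hc]=\theta$.

Let $\alpha_0$ be the appropriate multiple of $2\cdot\mathbf 1_{a=0}-\mathbf 1_{|a|=1}$, which exists because $\psi(0)\ne\psi(1)$. Let
$$\beta=\pm\frac{\psi(L)}{2L\,\mathbb P(a=\pm L)}\quad\text{on }\{a=\pm L\},$$
and $\beta=0$ elsewhere. Then $\mathbb E[hc\alpha_0]=-2b_L$, and $\mathbb E[h\beta^2]=O(\psi(L)/L^2)=O(1/L)$. Again (18) and (22) hold.

*Step 4: the game.* Put $v^0=\tau\alpha p-\omega\tau^{-1}\beta\mathbf e_n$. By (22), we can choose $\tau$ small and then $L$ large so that $\mathbb E[hv^0(v^0)^{\mathsf T}]\le\mathrm{Id}$. Add an independent centered finitely valued vector to obtain $v$ with

$$\mathbb Ev=0,\qquad\mathbb E[hv]=\tau p,\qquad\mathbb E[hcv]=-\omega\mathbf e_n/\tau,\qquad\mathbb E[hvv^{\mathsf T}]=\Lambda-\mathrm{Id}.$$

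Use (16) with $\varsigma=-1$ and two kinds of types.

- Each outcome of $(a,c,v)$ is a type, with weight equal to its probability divided by $\phi(a)$.
- Each term of $F$ gives a type $(a_*,\,a_*-\mathbb Ea,\,\zeta_i/\delta)$, with weight $2m_i\delta^2$.

Scale $(s,w)=\delta(\hat s,\hat w)$. The denominator in (16) is $1+O(\delta)$. As $\delta\to0$, the scaled field converges in $C^r$, near the invariant manifold of (21), to

$$\dot{\hat w}=-\hat w+\mathbb E[hv(\hat s-v\cdot\hat w)]+F(\hat w),\qquad\dot{\hat s}=-\hat s+\mathbb E[hc(\hat s-v\cdot\hat w)].$$

This is exactly (21). By (T1) and Lemma 2, a concave potential game realizes $\mathcal U$. In the second construction, $a-c$ is the same for all types, so the game is a partnership game. □

### Proof of Proposition 4

For $\kappa>0$, the function (2) is a constant multiple of

$$\left(\frac{u+\sqrt{u^2+\eta^2/\kappa^2}}2\right)^{1/\kappa}=u^{1/\kappa}+O(\eta^2).\tag{23}$$

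The error estimate holds in $C^r$ on compact subsets of $(0,\infty)$.

**(a)** For all $\eta\in[0,1]$ and all initial conditions, the densities (10) lie in one compact set $\mathcal K\subset C(\Omega)$ of positive densities. Let $\sigma$, $\mathcal L$ and $\Delta$ refer to $\eta=0$. Then $\mathcal E=\{\rho\in\mathcal K:\Delta=0\}$ is compact and nonempty.

By (13), $\mathcal L$ is locally constant on $\mathcal E$, so $\mathcal V=\mathcal L(\mathcal E)$ is finite. Moreover, $\operatorname{dist}(\mathcal L,\mathcal V)\le C\Delta$ on $\mathcal K$. This follows from (12) and (13) near $\mathcal E$, and from compactness elsewhere.

Once $e^{-t}\le\eta^2$, (23) gives $\dot\rho_t=\sigma[\rho_t]-\rho_t+O(\eta^2)$. Hence

$$\tfrac d{dt}\mathcal L(\rho_t)\ge c_1\Delta^2-C\eta^4.\tag{24}$$

So $\mathcal L(\rho_t)$ increases at rate at least $\eta^4$ outside intervals of length $O(\eta^2)$ around the points of $\mathcal V$. For small $\eta$ these intervals are disjoint. The function $\mathcal L(\rho_t)$ can leave an interval only upward, and cannot return to it. Being bounded, it eventually stays in one of them.

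Now (24) gives $\int_t^{t+1}\Delta^2\le C\eta^2$ for large $t$. As $\sigma$ is Lipschitz in $L^2$, the oscillation of $\Delta$ on $[t,t+1]$ is at most $C\int_t^{t+1}(\Delta+\eta^2)\le C\eta$. Thus $\limsup_{t\to\infty}\Delta\le C\eta$, with $C$ independent of the initial condition. This bounds $\|d\mu_t/dt\|$ as claimed, and compactness of $\mathcal K$ gives (9).

**(b)** Apply Proposition 2(c) to $u^{1/\kappa}$ on $(0,\infty)$. By (23) and (T1), the resulting game realizes $\mathcal U$ for all $\eta\in[0,\eta_1]$, for some $\eta_1>0$. Multiplying $f$ and $g$ by $\eta_0/\eta_1$ gives the required range. □
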